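# THE EXACT COST OF TREATING A RANDOM DESIGN AS EQUISPACED

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample with uniform or Poisson design can be sorted and passed to a block thresholding algorithm written for a grid. Only the order of the design points is then used. We determine the asymptotic minimax $L^2$ risk among all estimators that use only this order. Consider periodic Besov balls $B^\alpha_{p,q}(M)$ with $0<\alpha<1$, $1\le p,q\le\infty$ and $0<s<2\alpha/(2\alpha+1)$, where $s=\alpha-(1/p-1/2)_+$. The minimax risk is asymptotic to $KM^2n^{-s}$, and the equispaced block estimator exceeds it by exactly the factor $2^{1-s}$. Using the same fitted values as the coefficients of a Bernstein polynomial removes this factor on all of these balls at once. For the Sobolev ball of critical smoothness $1/2$, we find the analogue of Pinsker's constant. It is strictly larger than Pinsker's, and it is affine in $M^2$ above a finite signal-to-noise ratio.

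*MSC:* Primary 62G08; secondary 62G20, 62G30.

*Key words and phrases.* Block thresholding, order statistics, Bernstein polynomial, Besov class, minimax constant, Poisson process.

## 1. Introduction

Wavelet thresholding was designed for data on a grid. The term-by-term rule of Donoho and Johnstone (1994) adapts to unknown smoothness at the price of a logarithmic factor. Hall et al. (1999) and Cai (1999) removed that factor on many classes by thresholding coefficients in groups.

When the design points are independent and uniform, one may simply sort the data and run the grid algorithm. Cai and Brown (1999) proved that this keeps the near-optimal rate of term-by-term thresholding on Hölder balls of smoothness $\alpha\ge1/2$. Chicken (2001) obtained the optimal rate for block thresholding under uniform and Poisson designs. His classes are Besov balls with $\alpha\ge 1/2$ and $p\ge2$, intersected with a Hölder ball of exponent $2\alpha/(2\alpha+1)$. These estimators use nothing about the design except its order, so they remain available when the locations were never recorded. The warped wavelets of Kerkyacharian and Picard (2004) and the equivalence theory of Brown et al. (2002) do use the locations.

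Chicken's construction replaces the $i$th design point, a Beta random variable, by its mean. Is that the best use of the order? The results above cannot say. They concern rates, in a range where this replacement costs no more than the noise does. Kumar (2013) studies ordered samples at unknown locations, but for bandlimited signals. Balakrishnan (1962) and Nordio et al. (2008) derive linear filters that allow for jittered locations. We know of no exact minimax result for estimators based on the order.

We show that when the uncertainty in the locations dominates the noise, each fitted value should be spread over the whole Beta density of its design point. This produces a Bernstein polynomial. It is asymptotically minimax, constant included, and needs no knowledge of the Besov parameters. Placing the values on the grid instead multiplies the maximum risk by $2^{1-s}$. We also solve the problem for the Sobolev ball with $\alpha=1/2$, the endpoint of Chicken's range, where the two errors have the same order.

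Bernstein smoothing is itself well known. See Muñoz Pérez and Fernández Palacín (1987) for quantiles, and Tenbusch (1997) and Brown and Chen (1999) for regression. What is new is its exact optimality here. The lower bound rests on a random change of time that barely alters Besov norms and turns the problem into one of estimating a quantile function.

Section 2 defines the estimators and states the theorems. Section 3 gives examples, and Section 4 gives the proofs.

## 2. Methodology

### 2.1 Wavelets

Let $\phi$ and $\psi$ be bounded, compactly supported, orthonormal father and mother wavelets, periodized to $[0,1]$. Fix a coarsest level $j_0$. The discrete transform of a vector of length $2^J$ is orthogonal. Its basis vectors at level $j$ have entries $\langle\psi_{jk},\phi_{Ji}\rangle$.

Put $\ell=2^{J-j}$. The entries of each such vector sum to zero, are bounded by $C\ell^{-1/2}$, and vanish outside $C\ell$ cyclically consecutive indices. Each index meets at most $C$ of these supports. Nothing else about the wavelets is needed.

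### 2.2 The Estimator

Let $x_{(1)}<\dots<x_{(n)}$ be an ordered uniform sample on $[0,1]$, and let

$$y_i=f(x_{(i)})+\sigma\varepsilon_i,\qquad i=1,\dots,n.$$

The $\varepsilon_i$ are independent standard normal variables, independent of the design, and $\sigma>0$ is known. An estimator is *order-based* if it is a possibly randomized function of $(y_1,\dots,y_n)$. Write

$$R_n=\inf_{\hat f\ \text{order-based}}\ \sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2 .$$

The ball is defined in Section 2.3. Throughout, we assume

$$0<\alpha<1,\qquad 1\le p,q\le\infty,\qquad 0<M<\infty,\qquad s=\alpha-\left(\tfrac1p-\tfrac12\right)_+>0 .$$

Fitted values are computed with Cai's rule, padded as in Chicken (2001). Let $2^{J-1}<n\le2^J$. Extend the data to length $2^J$ by $y_{n+i}=y_{n+1-i}$, and apply the discrete transform. Split each level into consecutive blocks of length $L=\lceil\log n\rceil$, the last possibly shorter. Replace each block $w$ by

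$$\left(1-\lambda L\sigma^2/\|w\|^2\right)_+w ,$$

where $\lambda=4.505\ldots$ solves $\lambda-\log\lambda=3$. Keep the coarse coefficients, invert the transform, and call the first $n$ entries $\hat y_1,\dots,\hat y_n$. If $J\le j_0$, take $\hat y=y$.

We compare the *equispaced* and *Bernstein* estimators

$$\hat f_E(x)=\hat y_{\lceil nx\rceil},\qquad \hat f_B(x)=\sum_{i=1}^n\hat y_i\,b_i(x),\qquad b_i(x)=\binom{n-1}{i-1}x^{i-1}(1-x)^{n-i}.$$

Note that $nb_i$ is the density of $x_{(i)}$. For $n=2^J$, Chicken's estimator is the series $\sum_i n^{-1/2}\hat y_i\phi_{Ji}$. Theorems 1 and 2 also hold with this series in place of $\hat f_E$.

The risks are governed by

$$V_n(f)=\frac1n\sum_{i=1}^n\operatorname{Var}f(x_{(i)}).$$

Lemma 5 shows that

$$n^s\sup_{f\in B^\alpha_{p,q}(M)}V_n(f)\to KM^2\tag{1}$$

for a constant $K=K(\alpha,p,q)\in(0,\infty)$. When $p=q=2$,

$$K=\frac{\Gamma(1+2\alpha)\sin\pi\alpha}{\pi}\ \max_{\xi>0}\frac{1-e^{-\xi^2/4}}{\xi^{2\alpha}} .\tag{2}$$

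**Theorem 1** *Suppose $s<2\alpha/(2\alpha+1)$. Uniformly over $B^\alpha_{p,q}(M)$,*

$$E\|\hat f_B-f\|_2^2=V_n(f)+o(n^{-s}),\qquad E\|\hat f_E-f\|_2^2=2V_{2n}(f)+o(n^{-s}).$$

*Moreover, with suprema over this ball,*

$$\sup E\|\hat f_B-f\|_2^2\sim R_n\sim KM^2n^{-s},\qquad \sup E\|\hat f_E-f\|_2^2\sim2^{1-s}R_n .$$

**Corollary 1** *On a Hölder ball $\Lambda^\alpha(M)$ with $0<\alpha<1/2$, $\hat f_B$ is asymptotically minimax among order-based estimators. The maximum risk of $\hat f_E$ is asymptotically $2^{1-\alpha}$ times as large.*

The next result holds on both sides of the threshold. Let

$$r_n=n^{-\frac{2\alpha}{2\alpha+1}}(\log n)^{\frac{(2/p-1)_+}{2\alpha+1}}.$$

**Theorem 2** *We have $\liminf n^sR_n\ge KM^2$. Both $\hat f_B$ and $\hat f_E$ have maximum risk $O(n^{-s}+r_n)$ over $B^\alpha_{p,q}(M)$.*

Hence the Hölder condition of Chicken (2001) can be dropped when $p\ge2$ and $1/2\le\alpha<1$. Its exponent $2\alpha/(2\alpha+1)$ reappears as the threshold for the $L^2$ smoothness $s$.

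For the critical Sobolev ball, define for $0\le t\le1$ and $\xi>0$

$$\gamma=e^{-t(1-t)\xi^2/2},\qquad \nu_0=\max_{\xi>0}\frac{1-e^{-\xi^2/4}}{\xi},\qquad a_\nu=\left(\gamma-\sqrt{\nu\xi-1+\gamma^2}\right)_+\quad(\nu\ge\nu_0).$$

Double integrals are over these values of $t$ and $\xi$.

**Theorem 3** *Suppose $\alpha=1/2$ and $p=q=2$. Then*

$$\sqrt n\,R_n\to K_*=\min_{\nu\ge\nu_0}\frac1\pi\left(\nu M^2+\sigma^2\iint a_\nu^2\right).$$

*This is strictly larger than Pinsker's white noise constant $K_0=\sqrt{2/3}\,\sigma M/\pi$. There is a finite $\Theta_0$ such that the minimum is at $\nu_0$ whenever $M^2/\sigma^2\ge\Theta_0$.*

The upper bound in Theorem 3 uses kernel estimators that depend on $M$. We make no claim of adaptivity there.

**Corollary 2** *Suppose the design is a Poisson process of rate $\mu$ on $[0,1]$. Apply the estimators to the observed sample, with value zero if it is empty. As $\mu\to\infty$, Theorems 1–3 hold with $n$ replaced by $\lceil\mu\rceil$.*

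### 2.3 Function Spaces

Functions are 1-periodic. Put $\Delta_uf=f(\cdot+u)-f$ and $\omega_p(f,u)=\sup_{|v|\le u}\|\Delta_vf\|_p$. Define

$$|f|=\big\|u^{-\alpha}\|\Delta_uf\|_p\big\|_{L^q((0,\infty),\,du/u)},\qquad \|f\|_B=\|f\|_p+|f|.$$

Then $B^\alpha_{p,q}(M)=\{f:\|f\|_B\le M\}$ and $\Lambda^\alpha(M)=B^\alpha_{\infty,\infty}(M)$. For a function $g$ on the line, $|g|_{\mathbb R}$ is the same seminorm with $L^p(\mathbb R)$.

We use the following standard facts (DeVore and Lorentz, 1993; Triebel, 1983):

$$\|u^{-\alpha}\omega_p(f,u)\|_{L^q(du/u)}\le C\|f\|_B,\qquad \|f\|_2+\sup_{u>0}u^{-s}\omega_2(f,u)\le C\|f\|_B.\tag{3}$$

In particular, $\omega_p(f,u)\le C\|f\|_Bu^\alpha$. The average $A_hf=h^{-1}\int_0^hf(\cdot+u)\,du$ satisfies

$$\|f-A_hf\|_p\le\omega_p(f,h),\qquad\|(A_hf)'\|_p\le\omega_p(f,h)/h.\tag{4}$$

When $p=q=2$, Plancherel's theorem gives

$$|g|_{\mathbb R}^2=\frac{c_\alpha}{2\pi}\int|\xi|^{2\alpha}|\hat g(\xi)|^2d\xi,\qquad c_\alpha=\frac{\pi}{\Gamma(1+2\alpha)\sin\pi\alpha}.\tag{5}$$

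## 3. Examples

No simulations are reported. Table 1 lists limits given by Theorem 1. For $p<2$, the theorem covers some balls with $\alpha>1/2$.

| Ball | $s$ | Maximum risk of $\hat f_E$ over that of $\hat f_B$ |
|---|---|---|
| $\Lambda^{1/3}$ | $1/3$ | 1.59 |
| $B^{3/4}_{1,q}$ | $1/4$ | 1.68 |
| $B^{2/3}_{3/2,\infty}$ | $1/2$ | 1.41 |

Table 1: Limiting risk ratios.

Step functions, such as the "blocks" test signal, belong to the last space. Suppose the jumps have sizes $d_l$ and lie at $t_l\in(0,1)$. By Lemma 3(b), the two points there fall on opposite sides of $t_l$ with probability asymptotic to $2\{t_l(1-t_l)/(\pi n)\}^{1/2}$. Hence

$$E\|\hat f_B-f\|_2^2\sim\frac1{\sqrt{\pi n}}\sum_ld_l^2\sqrt{t_l(1-t_l)},$$

and the risk of $\hat f_E$ is asymptotically $\sqrt2$ times as large.

In Theorem 3, $\nu_0=0.319\ldots$, so $K_*/K_0\ge0.39\,M/\sigma$. At $\alpha=1/2$ the rate therefore survives the loss of the locations, but the efficiency can be arbitrarily poor. When $M^2/\sigma^2>\Theta_0$, the priors in the proof put all the excess energy near one location and one frequency. These are $t=1/2$ and angular frequency about $2.24\sqrt n$.

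## 4. Proof

Constants $C$ do not depend on $n$ or $f$. The function $f$ may vary with $n$ inside a fixed Besov ball, so all error terms are uniform. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The variables $T$ and $Z$ are uniform on $[0,1]$ and standard normal, independent of each other and of the data. Write $g_i=f(x_{(i)})$.

The first lemma controls random displacements without a Hölder condition.

**Lemma 1** *Let $1\le p<\infty$, and let $X,X',X''$ have densities at most $A$ modulo 1. Given $X$, suppose that $X'-X$ and $X''-X$ have $L^{p+1}$ norm at most $h$, and that $X'-X''$ has $L^{p+1}$ norm at most $\delta h$, where $0<\delta\le1$. Then*

$$E|f(X')-f(X'')|^p\le C_pA\,\omega_p(f,\delta^{1-1/p}h)^p.$$

Proof: Let $R=\max(|X'-X|,|X''-X|)$. For absolutely continuous $\varphi$,

$$|\varphi(X')-\varphi(X'')|^p\le|X'-X''|^{p-1}\int|\varphi'(X+u)|^p\,1\{|u|\le R\}\,du .$$

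The inequalities of Hölder and Markov give

$$E\left(|X'-X''|^{p-1}1\{|u|\le R\}\mid X\right)\le(\delta h)^{p-1}\min(1,2h^2/u^2).$$

Hence $E|\varphi(X')-\varphi(X'')|^p\le6A\delta^{p-1}h^p\|\varphi'\|_p^p$. Take $\varphi=A_{h'}f$ with $h'=\delta^{1-1/p}h$, and apply (4) to $\varphi'$ and $f-\varphi$. ∎

Consider a sequence of pairs $(X,X')$ indexed by $n$, and put $D=\sqrt n(X'-X)$. We say that it has *type $c$* if:

- $X$ is uniform on $[0,1]$, and the densities of $X'$ modulo 1 are uniformly bounded;
- $E(D^4\mid X=t)\le C$ for all $t$;
- whenever $t_n\to t$, the law of $D$ given $X=t_n$ tends to $N(0,ct(1-t))$.

Write $\mathcal D(f)=E(f(X')-f(X))^2$.

**Lemma 2** *Two sequences of the same type can be realized as $(X,X')$ and $(X,X'')$ with $\sup_tE(|X'-X''|^3\mid X=t)=o(n^{-3/2})$. Their values of $\mathcal D(f)$ are $O(n^{-s})$ and differ by $o(n^{-s})$.*

Proof: Given $X$, couple the displacements by their quantile functions. Weak convergence and bounded fourth moments give convergence in $L^3$ along every sequence $t_n\to t$. By compactness this is uniform in $t$.

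Now use Lemma 1 and (3), with $p=2$ and $h=Cn^{-1/2}$. Taking $X''=X$ and $\delta=1$ gives the first bound. Taking $\delta\to0$ gives the second. ∎

**Lemma 3** *Let $(x'_{(i)})$ be a second, independent ordered sample. Let $(I,I')$ be independent of both samples, with $P(I=i,I'=j)=\int b_ib_j$.*

*(a) $(T,x_{(\lceil nT\rceil)})$ has type 1.*

*(b) $(x_{(I)},x'_{(I)})$ has type 2.*

*(c) $(x_{(I)},x_{(I')})$ has type 2.*

*(d) Partition the circle into cells $\Omega_m$ of equal length $\eta\to0$, with $\eta\ge n^{-1/4}$. Put $v_m=t_m(1-t_m)$ for some $t_m\in[0,1)$ in the cell. Set $X'=T+\sqrt{cv_m/n}\,Z$ when $T\in\Omega_m$. Then $(T,X')$ has type $c$.*

Proof: The indices $I$ and $I'$ are uniform, so every coordinate in (a)–(c) is uniform. Let $G_n$ be the empirical process of the sample, so that $\sqrt n(x_{(i)}-i/n)=-G_n(x_{(i)})$. It converges to a Brownian bridge and is asymptotically equicontinuous, and $\sup|G_n|$ has bounded moments (Shorack and Wellner, 1986). This gives (a).

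Given $x_{(I)}=t_n$, the sample consists of $t_n$ and $n-1$ independent uniform points, so these properties persist. In (b), $D=G_n(t_n)-G'_n(x'_{(I)})$, and the two limits are independent. In (c),

$$D=(I'-I)/\sqrt n+G_n(t_n)-G_n(x_{(I')}).$$

Given the sample and $I$, the variable $I'-1$ is Binomial$(n-1,\zeta)$ with $\zeta\sim\text{Beta}(I,n-I+1)$. Since $I/n\to t$ in probability, each of these two stages contributes a normal limit of variance $t(1-t)$, with bounded fourth moment. The difference of the last two terms tends to zero by equicontinuity.

In (d), only the density needs checking. Each cell contributes at most 1 to it. Counting the three nearest cells separately bounds it by $3+\eta^{-1}P(|Z|\ge2\eta\sqrt{n/c})\le C$. ∎

For the pair in (b), $\mathcal D(f)=2V_n(f)$. With $2n$ sample points, that pair has type 1 at scale $n$. Lemma 2 therefore gives

$$\mathcal D(f)=2V_n(f)+o(n^{-s})\ \text{ for type 2},\qquad\mathcal D(f)=2V_{2n}(f)+o(n^{-s})\ \text{ for type 1}.\tag{6}$$

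For $g\in L^2(\mathbb R)$, put

$$\mathcal V(g,v)=\tfrac12E\|\Delta_{\sqrt{2v}Z}\,g\|_2^2=\frac1{2\pi}\int(1-e^{-v\xi^2})|\hat g(\xi)|^2d\xi .$$

**Lemma 4** *Let $\eta=1/\lfloor n^{1/4}\rfloor$, $\rho=n^{-1/3}$ and $f\in B^\alpha_{p,q}(M)$. There are cells of length $\eta$ and a decomposition $f=\tilde f+f_1+f_2$ such that $\tilde f$ vanishes within $\rho$ of the cell endpoints, and*

$$|\tilde f|\le M+o(1),\quad\|\tilde f\|_p=o(\rho^\alpha),\quad\|f_1'\|_2=o(n^{(1-s)/2}),\quad\|f_2\|_2=o(n^{-s/2}).$$

*Regard the restriction $\tilde f_m$ of $\tilde f$ to $\Omega_m$ as a function on the line. Then*

$$V_n(f)=\sum_m\mathcal V(\tilde f_m,v_m/n)+o(n^{-s}).\tag{7}$$

*If $p=q=2$, then also $\sum_m|\tilde f_m|^2_{\mathbb R}\le M^2+o(1)$.*

Proof: Let $r=\lceil\log\log n\rceil$ and $h_j=2^jn^{-1/2}$. Set

$$f_1=\frac1r\sum_{j=r+1}^{2r}A_{h_j}f,\qquad\bar f=f-f_1 .$$

By (3) and (4), $\|f_1'\|_2\le Ch_r^{s-1}$, $\|\bar f\|_p\le Ch_{2r}^\alpha$ and $\|\bar f\|_2\le Ch_{2r}^s$. Here $h_{2r}\le Cn^{-1/2}\log^2n$. Also by (4),

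$$\|\Delta_u(f-A_hf)\|_p\le\|\Delta_uf\|_p+2\omega_p(f,h)\min(u/h,1).$$

Averaging over $j$ gives

$$u^{-\alpha}\|\Delta_u\bar f\|_p\le u^{-\alpha}\|\Delta_uf\|_p+\frac2r\sum_jh_j^{-\alpha}\omega_p(f,h_j)\min\{(u/h_j)^{1-\alpha},(h_j/u)^\alpha\}.$$

The sequence $h_j^{-\alpha}\omega_p(f,h_j)$ is bounded in $\ell^q$ by (3). Young's inequality thus gives $|\bar f|\le|f|+C/r$.

Take a $\rho^{-1}$-Lipschitz cutoff $0\le\chi\le1$ that is 0 within $\rho$ of the cell endpoints and 1 beyond $2\rho$. Averaging over rotations of the partition, we can arrange that

$$\|(1-\chi)\bar f\|_2^2\le4(\rho/\eta)\|\bar f\|_2^2=o(n^{-s}).$$

Put $\tilde f=\chi\bar f$ and $f_2=(1-\chi)\bar f$. Since $\|\Delta_u\tilde f\|_p\le\|\Delta_u\bar f\|_p+\|\bar f\|_p\min(u/\rho,1)$, we get $|\tilde f|\le|\bar f|+C\rho^{-\alpha}\|\bar f\|_p$. This proves the four bounds.

The functional $\sqrt{V_n}$ is a seminorm. We have $V_n(f_2)\le\|f_2\|_2^2$, and Lemma 1 gives $V_n(f_1)\le C\|f_1'\|_2^2/n$. So $V_n(f)=V_n(\tilde f)+o(n^{-s})$.

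Evaluate $V_n(\tilde f)$ by (6) and Lemma 3(d). On $\{|Z|\le\rho\sqrt n\}$ the pieces do not interact, and they contribute exactly as in (7). The complement contributes at most $C\eta^{-1}\|\tilde f\|_2^2P(|Z|>\rho\sqrt n)$ to either side, which is negligible.

For the last claim, shifts $u\le\rho$ contribute equally to $\sum_m|\tilde f_m|_{\mathbb R}^2$ and $|\tilde f|^2$. Larger shifts contribute $O(\rho^{-2\alpha}\|\tilde f\|_2^2)=o(1)$. ∎

**Lemma 5** *Statements (1) and (2) hold.*

Proof: By homogeneity take $M=1$. Let $W_n=n^s\sup V_n(f)$, which is bounded by Lemma 2.

To bound it below when $p\le2$, take a nonzero $g\in C_c^\infty(\mathbb R)$ and set $f(x)=n^{(1/p-\alpha)/2}g(\sqrt n(x-1/2))$. Then $\|f\|_B\to|g|_{\mathbb R}$. Condition on $X=1/2+w/\sqrt n$ in Lemma 3(b) and apply Fatou's lemma in $w$. This gives

$$\liminf W_n\ge\mathcal V(g,1/4)/|g|^2_{\mathbb R}>0.\tag{8}$$

When $p>2$, take $f(x)=n^{-\alpha/2}\cos(2\pi\lceil\sqrt n\rceil x)$, which has bounded norm. Asymptotic normality of $x_{(i)}$ gives $\operatorname{Var}g_i\ge n^{-\alpha}/C$ for $n/4\le i\le3n/4$. So again $\liminf W_n>0$.

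To prove convergence, let $n$ run along a sequence attaining $\limsup W_n$. Let $n'$ run along one attaining $\liminf W_n$, chosen so that $\kappa=\sqrt{n'/n}\to\infty$. Apply Lemma 4 to a nearly extremal $f$ for $n$. Put

$$k=\begin{cases}\lfloor\kappa\rfloor,&p\ge2,\\1,&p<2,\end{cases}\qquad a=\kappa^{-\alpha}(\kappa/k)^{1/p}.$$

Form $f^*$ by placing in each cell $k$ adjacent copies of $a\tilde f_m$, each compressed horizontally by $\kappa$. Then $\|f^*\|_p=\kappa^{-\alpha}\|\tilde f\|_p$, and

$$\|\Delta_{u/\kappa}f^*\|_p=\kappa^{-\alpha}\|\Delta_u\tilde f\|_p\qquad(u\le\rho).$$

Shifts with $u>\rho$ add $O(\rho^{-\alpha}\|\tilde f\|_p)=o(1)$ to $|f^*|$. Hence $\|f^*\|_B\le1+o(1)$.

Repeat the computation of (7) for $f^*$ at sample size $n'$, with the same cells. Gaps and displacements both shrink by $\kappa$, so the event $\{|Z|\le\rho\sqrt n\}$ is unchanged. Also $\|f^*\|_2^2=a^2(k/\kappa)\|\tilde f\|_2^2$, and $a^2k/\kappa\sim\kappa^{-2s}$. Therefore

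$$V_{n'}(f^*)=a^2\frac k\kappa\sum_m\mathcal V(\tilde f_m,v_m/n)+o(n'^{-s})=\kappa^{-2s}V_n(f)+o(n'^{-s}).$$

Thus $W_{n'}\ge W_n-o(1)$, which proves (1).

Let $p=q=2$. Since $v_m\le1/4$, the upper bound in (2) follows from (5), (7) and the last claim of Lemma 4. The lower bound follows from (8), with $\hat g$ concentrated near the maximizing frequencies $\pm\xi$. ∎

The next lemma shows that the fitted values track the $g_i$ at the usual rate. The block estimate in its proof is a crude form of the oracle inequality of Cai (1999).

**Lemma 6** *$E\,n^{-1}\sum_{i\le n}(\hat y_i-g_i)^2\le Cr_n$.*

Proof: Only the bound $\omega_p(f,u)\le Cu^\alpha$ is used, so we may assume $p\le2$. Given one sample point on the circle, the distance $U$ to its $r$th successor is Beta$(r,n-r)$. With cyclic indices,

$$E\,\frac1n\sum_i|g_{i+r}-g_i|^p=E\|\Delta_Uf\|_p^p\le C(r/n)^{p\alpha}.\tag{9}$$

Condition on the design. Let a block $w=\theta+\sigma z$ be thresholded to $\hat\theta$, and put $\tau^2=\lambda L\sigma^2$. Then $\|\hat\theta-w\|\le\tau$. Reflection at most doubles the variance of a coefficient, so every block has risk at most $CL$.

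Call a block *regular* if the supports of its basis vectors cross neither junction $n|n+1$ nor $2^J|1$. Each level has at most $C$ irregular blocks. In a regular block $z$ is standard normal. Since $\|\hat\theta\|\le2(\|w\|-\tau)_+$,

$$\|\hat\theta-\theta\|\le3\|\theta\|+2\sigma(\|z\|-\sqrt{\lambda L})_+.$$

Chernoff's bound gives $E(\|z\|^2-\lambda L)_+\le Ce^{-L(\lambda-1-\log\lambda)/2}\le C/n$. The risk of a regular block is therefore at most

$$C\min(\|\theta\|_2^2,L)+C/n\le CL^{1-p/2}\|\theta\|_p^p+C/n.$$

Consider the level with $\ell=2^{J-j}$. By Section 2.1, a coefficient with supporting interval $\mathcal S$ satisfies

$$|\theta_{jk}|^p\le C\ell^{p/2-2}\sum_{i,i'\in\mathcal S}|g_i-g_{i'}|^p,$$

where $g$ is extended by reflection. By (9), the expected sum of these over the regular blocks is at most $Cn\ell^{p/2-1}(\ell/n)^{p\alpha}$. The level thus contributes at most

$$Cn\min\{\ell^{-1},\,L^{1-p/2}\ell^{ps}n^{-p\alpha}\}+CL.$$

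Since $s>0$, the sum over dyadic $\ell$ is $O(nr_n+\log^2n)$. The coarse coefficients add $O(1)$. ∎

Two more lemmas prepare the lower bounds.

**Lemma 7** *Let $Q$ be an increasing piecewise linear bijection of $[0,1]$ with slopes within $\delta\le1/2$ of 1. Then $\|f\circ Q\|_B\le(1+C\delta^\alpha)\|f\|_B$.*

Proof: Extend $Q$ by $Q(x+1)=Q(x)+1$. The points $Q(T)+u$ and $Q(T+u)$ differ by at most $\delta u$, and both have densities at most 2 modulo 1. A change of variable and Lemma 1 give

$$\|\Delta_u(f\circ Q)\|_p\le(1-\delta)^{-1/p}\|\Delta_uf\|_p+C\omega_p(f,\delta u).$$

For $p=\infty$ this is immediate. Now use (3) and $\|f\circ Q\|_p\le(1-\delta)^{-1/p}\|f\|_p$. ∎

Let $d=\lceil n^{1/5}\rceil$, and let $(\beta_1,\dots,\beta_d)$ be Dirichlet$(d,\dots,d)$, independent of the design. Let $H$ be the distribution function that spreads mass $\beta_l$ evenly over the bin $[(l-1)/d,l/d]$, and put $Q=H^{-1}$. Write $\beta$ as normalized Gamma variables. Their tail bounds show that all slopes of $H$ and $Q$ are within $d^{-1/4}$ of 1, except with negligible probability.

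Given $\beta$, the points $z_i=Q(x_{(i)})$ are an ordered sample from $H$. Given $z$, the vector $\beta$ is therefore Dirichlet with parameters $d+n_l$, where the $n_l$ are the bin counts. Let $H^*$ and $Q^*$ come from a second, conditionally independent draw from this posterior.

**Lemma 8** *The pair $(X,X')=(Q(T),Q^*(T))$ has type 2.*

Proof: Both coordinates are uniform, because $EH(t)=t$. Conditioning on $X=t_n$ reweights the prior by $H'(t_n)\le d$, so negligible events stay negligible. Under this conditioning,

$$X'-X=Q^*(H(t_n))-Q^*(H^*(t_n)).$$

This is at most 1 in absolute value, and the slopes of $Q^*$ are $1+o(1)$ off a negligible event. It thus suffices to treat $\sqrt n(H-H^*)(t_n)$.

Write $H(t_n)=\sum_l\beta_lw_l$, where $w_l\in[0,1]$ and all but one of the $w_l$ are 0 or 1. The posterior mean $\bar H$ differs from $\sum_ln_lw_l/n$ by at most $d^2/n=o(n^{-1/2})$. Given $\beta$, the latter is an average of $n$ independent variables in $[0,1]$. Their mean is $H(t_n)$, and their variance tends in probability to $t(1-t)$.

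Given $\beta$ and $z$, list each $w_l$ with multiplicity $d+n_l$, obtaining $u_1,\dots,u_{n+d^2}$. With independent standard exponentials $e_i$,

$$H^*(t_n)-\bar H\overset{\text{law}}=\frac{\sum_i(u_i-\bar H)e_i}{\sum_ie_i}.$$

The numerator is centered, and the average of $(u_i-\bar H)^2$ tends in probability to $t(1-t)$.

Apply Lyapunov's theorem conditionally at each stage. Then $\sqrt n(\bar H-H(t_n))$ and $\sqrt n(H^*(t_n)-\bar H)$ converge to independent $N(0,t(1-t))$ variables. Both have bounded fourth moments. For the second, this follows because the displayed ratio is independent of its denominator. ∎

**Proof of Theorems 1 and 2.** For the lower bound, fix $\epsilon>0$ and take $f_0\in B^\alpha_{p,q}((1-\epsilon)M)$. Use the prior $f=f_0\circ Q$. By Lemma 7 it lies in $B^\alpha_{p,q}(M)$, except with negligible probability.

Any estimator may be projected onto an $L^2$ ball containing the class, and $\|f\|_2^2\le d\|f_0\|_2^2$. The exceptional event therefore has a negligible effect on the Bayes risk.

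The data are $y_i=f_0(z_i)+\sigma\varepsilon_i$, so given $z$ they carry no information about $Q$. Revealing $z$ can only lower the Bayes risk, which is therefore at least

$$\int_0^1E\operatorname{Var}\{f_0(Q(t))\mid z\}\,dt=\tfrac12E\{f_0(Q^*(T))-f_0(Q(T))\}^2=V_n(f_0)+o(n^{-s}).$$

The last step uses Lemma 8 and (6). Maximize over $f_0$ and let $\epsilon\to0$. Lemma 5 gives $\liminf n^sR_n\ge KM^2$.

For the upper bounds, write $\mathcal Bg=\sum_ig_ib_i$. Since $\sum_ib_i=1$ and $\int b_i=1/n$, every vector $g$ satisfies

$$\|\mathcal Bg\|_2^2=\frac1n\sum_ig_i^2-\frac12\sum_{i,j}(g_i-g_j)^2\int b_ib_j .\tag{10}$$

For $g_i=f(x_{(i)})$ we also have

$$E\,\frac1n\sum_ig_i^2=\|f\|_2^2,\qquad E\langle\mathcal Bg,f\rangle=\frac1n\sum_i(Eg_i)^2=\|f\|_2^2-V_n(f).$$

Combining these with Lemma 3(c) and (6),

$$E\|\mathcal Bg-f\|_2^2=2V_n(f)-\tfrac12E(g_I-g_{I'})^2=V_n(f)+o(n^{-s}).$$

Likewise, Lemma 3(a) and (6) give

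$$E\|g_{\lceil n\cdot\rceil}-f\|_2^2=2V_{2n}(f)+o(n^{-s}).$$

By (10) and Lemma 6, replacing $g$ by $\hat y$ changes the square root of either risk by $O(\sqrt{r_n})$. This proves Theorem 2.

If $s<2\alpha/(2\alpha+1)$, then $r_n=o(n^{-s})$, and the two expansions in Theorem 1 follow. Taking suprema with Lemma 5 finishes the proof, since $2(2n)^{-s}=2^{1-s}n^{-s}$. Corollary 1 is the case $p=q=\infty$.

It remains to treat Chicken's series for $n=2^J$. The translates of $\phi$ sum to 1, so its squared distance from $\hat f_E$ is at most $Cn^{-1}\sum_i(\hat y_{i+1}-\hat y_i)^2$, with cyclic indices. By Lemma 6, (3) and the identity in (9) with exponent 2, the mean of this is $O(r_n+n^{-2s})$. Both theorems therefore carry over. ∎

**Proof of Theorem 3.** Here $s=1/2$ and $c_\alpha=\pi$. As in Pinsker (1980), we match a linear filter with a Gaussian prior.

*Upper bound.* Fix $\nu\ge\nu_0$ and $\epsilon>0$. By construction $1-2a_\nu\gamma+a_\nu^2\le\nu\xi$. There is a function $a$, smooth in $(t(1-t),\xi)$, even and compactly supported in $\xi$, and equal to 1 near $\xi=0$, such that

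$$1-2a\gamma+a^2\le(\nu+\epsilon)|\xi|,\qquad\iint a^2\le\iint a_\nu^2+\epsilon.\tag{11}$$

To obtain it, mollify $a_\nu$ and take a convex combination with 1 near $\xi=0$. This works because the quadratic in (11) is convex in $a$, and is at most $\xi^2/4$ at $a=1$.

Let $k_t$ be the kernel with Fourier transform $a(t,\cdot)$. These kernels have integral 1 and a common rapidly decreasing envelope. Extend $y(x)=y_{\lceil nx\rceil}$ periodically and set

$$\hat f(t)=\int k_t(u)\,y(t+u/\sqrt n)\,du .$$

By Cauchy–Schwarz and Plancherel, the noise contributes at most $n^{-1/2}\{\pi^{-1}\sigma^2\iint a^2+o(1)\}$ to the risk.

Extend $X(x)=x_{(\lceil nx\rceil)}$ by $X(x+1)=X(x)+1$. The rest of the risk is the square of the seminorm

$$\mathcal N(f)=\left\|\int k_T(u)\{f(X(T+u/\sqrt n))-f(T)\}\,du\right\|_{L^2(P)}.$$

Decompose $f$ by Lemma 4. Minkowski's inequality and Lemma 1 give $\mathcal N(f_1)\le Cn^{-1/2}\|f_1'\|_2$ and $\mathcal N(f_2)\le C\|f_2\|_2$. Both are $o(n^{-1/4})$.

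By Lemma 2, couple $X(T)$ with the type 1 variable $X''=T+\sqrt{v_m/n}\,Z$. For fixed $u$, equicontinuity of $G_n$ shows that

$$X(T+u/\sqrt n)-X''-u/\sqrt n$$

has conditional $L^3$ norm $o(n^{-1/2})$, uniformly in $T$. We may thus replace $X(T+u/\sqrt n)$ by $X''+u/\sqrt n$ in $\mathcal N(\tilde f)$. By Lemma 1 and dominated convergence in $u$, the error is $o(n^{-1/4})$. Replacing $k_T$ by $k_{t_m}$ on $\Omega_m$ costs $O(\eta\|\tilde f\|_2)=o(n^{-1/4})$.

The cells now decouple up to negligible tails, as in (7). Plancherel's theorem gives

$$\mathcal N(f)^2\le\sum_m\frac1{2\pi}\int(1-2a\gamma+a^2)(t_m,\xi/\sqrt n)\,|\widehat{\tilde f_m}(\xi)|^2d\xi+o(n^{-1/2}).$$

By (5), (11) and Lemma 4, this is at most $n^{-1/2}\{(\nu+\epsilon)M^2/\pi+o(1)\}$. Hence $\limsup\sqrt nR_n\le K_*$.

*The variational problem.* For $S(t,\xi)\ge0$, define

$$\mathcal J(S)=\frac{\sigma^2}\pi\iint\left(S-\frac{\gamma^2S^2}{1+S}\right).$$

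For $S_\nu=a_\nu/(\gamma-a_\nu)$, the integrand equals $\nu\xi S_\nu+a_\nu^2$.

We claim that $S_{\nu_0}$ is integrable. It vanishes for $\xi\ge1/\nu_0$ and is at most $F^{-1/2}$, where $F=\nu_0\xi-1+\gamma^2$. Near $\xi=0$ we have $F\ge\xi/C$. On the rest of the range,

$$F(t,\xi)\ge F(1/2,\xi)+(t-1/2)^2/C.$$

Integration in $t$ leaves only logarithmic singularities at the zeros of the analytic function $F(1/2,\cdot)$. This proves the claim.

Thus $\Theta(\nu)=\iint\xi S_\nu$ decreases continuously from a finite value $\Theta_0$ to 0. If $M^2/\sigma^2<\Theta_0$, choose $\nu$ with $\Theta(\nu)=M^2/\sigma^2$ and take $S=S_\nu$.

Otherwise take $\nu=\nu_0$. Add to $S_{\nu_0}$ a spike that brings $\iint\xi S$ up to $M^2/\sigma^2$. Concentrate it near $t=1/2$ and a frequency attaining $\nu_0$. The integrand of $\mathcal J$ has derivative at least $1-\gamma^2$ in $S$, and $(1-\gamma^2)/\xi$ tends to $\nu_0$ on the spike. In both cases,

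$$\sup\left\{\mathcal J(S):\sigma^2\iint\xi S\le M^2\right\}\ge\frac1\pi\left(\nu M^2+\sigma^2\iint a_\nu^2\right)\ge K_*.\tag{12}$$

*Lower bound.* By approximation in (12), we may assume $\sigma^2\iint\xi S<M^2$. We may also assume that $S(t,\cdot)=S_m$ on each of finitely many fixed equal cells $\Omega_m$, with $S_m$ continuous and compactly supported in $(0,\infty)$.

On $\Omega_m$, take a series in the real orthonormal Fourier basis of that cell. Give its coefficients at angular frequency $\xi$ independent $N(0,\sigma^2n^{-1}S_m(\xi/\sqrt n))$ laws. Let $\theta$ collect the $O(\sqrt n)$ nonzero coefficients from all cells. Multiply the series by a fixed Lipschitz cutoff $0\le\chi\le1$ that vanishes near the cell endpoints, and call the result $f_0$.

The product rule for differences gives

$$\|f_0\|_B\le\left(\pi\sum\xi\,\theta_\xi^2\right)^{1/2}+C\|\theta\|_2.$$

The sum $\pi\sum\xi\theta_\xi^2$ is a weighted chi-square variable with weights $O(n^{-1/2})$. Its mean tends to $\sigma^2\iint\xi S$, and $\|\theta\|_2^2$ is at most $Cn^{-1/2}$ times this sum. Take $Q$ independent of $\theta$. By chi-square tail bounds and Lemma 7, $f=f_0\circ Q$ lies in the ball except with negligible probability. As before, such events have a negligible effect on the Bayes risk, now by Cauchy–Schwarz.

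Given $z$, the data follow a linear model $y=\Phi\theta+\sigma\varepsilon$. We use the matrix Chernoff bound of Tropp (2012). It states that independent positive semidefinite $k\times k$ matrices with $\|Y_i\|\le R$ and $\|\sum EY_i\|\le m$ satisfy

$$P\left(\Big\|\sum Y_i\Big\|>(1+\epsilon)m\right)\le ke^{-\epsilon^2m/(3R)},\qquad0<\epsilon<1.$$

Apply it given $\beta$ to the unordered sample, with $k,R=O(\sqrt n)$ and $m=(1+d^{-1/4})n$. For each fixed $b\in(0,1)$, it gives $\|\Phi^\top\Phi\|\le n/b$ except with negligible probability.

When this inequality holds, $y$ can be simulated from $z$ and $w=\theta+N(0,b\sigma^2n^{-1}\mathrm{Id})$. To do so, add suitable independent Gaussian noise to $\Phi w$. It therefore suffices to bound the Bayes risk given $(z,w)$.

The pairs $(\theta,w)$ and $(Q,z)$ are independent. Put $\bar f_0=E(f_0\mid w)$. The law of total variance shows that this Bayes risk equals

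$$E\|f_0-\bar f_0\|_2^2+\tfrac12E\{\bar f_0(X')-\bar f_0(X)\}^2,$$

where $(X,X')$ is the pair in Lemma 8 and is independent of $\bar f_0$.

Where $\chi=1$, the processes $f_0-\bar f_0$ and $\bar f_0$ are stationary within each cell. Their coefficient variances are $\sigma^2/n$ times $bS/(S+b)$ and $S^2/(S+b)$, respectively. By Lemma 8, $E(\cos\xi D\mid X=t)\to\gamma^2$. Passing from Riemann sums to integrals and using Fatou's lemma,

$$\liminf\sqrt nR_n\ge\frac{\sigma^2}\pi\int_{\{\chi=1\}^\circ}\int_0^\infty\frac{bS+(1-\gamma^2)S^2}{S+b}\,d\xi\,dt .$$

Let $b\to1$ and let the interior of $\{\chi=1\}$ fill the interval. The right side tends to $\mathcal J(S)$. By (12) and the upper bound, $\sqrt nR_n\to K_*$, and the $\nu$ chosen above is a minimizer.

Finally, for $0<t<1$ and $0<\nu\xi<1$,

$$(1-a_\nu)^2<1-2a_\nu\gamma+a_\nu^2=\nu\xi.$$

Hence $\iint a_\nu^2>\int(1-\sqrt{\nu\xi})_+^2d\xi=1/(6\nu)$, and

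$$K_*>\min_{\nu>0}\frac1\pi\left(\nu M^2+\frac{\sigma^2}{6\nu}\right)=K_0.\qquad∎$$

**Proof of Corollary 2.** Given the number $N$ of points, the design is an ordered uniform sample. The conditional risks of our estimators are bounded uniformly in $N$, and $P(|N-\mu|>\mu^{2/3})$ is negligible.

For the remaining values of $N$, Lemma 2 gives $V_N(f)=V_{\lceil\mu\rceil}(f)+o(\mu^{-s})$, and likewise for $V_{2N}$. The risk expansions and upper bounds follow by conditioning.

For the lower bounds, start from $n=\lceil\mu+\mu^{2/3}\rceil$ ordered responses. Draw $N$ from the Poisson law and, if $N\le n$, retain a random subset of $N$ responses in order. This simulates the Poisson experiment except with negligible probability. Its minimax risk is therefore at least $R_n$, up to a negligible term. ∎

## References

BALAKRISHNAN, A. V. (1962). On the problem of time jitter in sampling. *IRE Trans. Inform. Theory* **8** 226–236.

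BROWN, B. M. and CHEN, S. X. (1999). Beta-Bernstein smoothing for regression curves with compact support. *Scand. J. Statist.* **26** 47–59.

BROWN, L., CAI, T., LOW, M. and ZHANG, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30** 688–707.

CAI, T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

CAI, T. and BROWN, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

CHICKEN, E. (2001). Block thresholding and wavelet estimation for nonequispaced samples. Technical Report 01-05, Department of Statistics, Purdue University.

DEVORE, R. and LORENTZ, G. (1993). *Constructive Approximation.* Springer, Berlin.

DONOHO, D. and JOHNSTONE, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

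HALL, P., KERKYACHARIAN, G. and PICARD, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9** 33–50.

KERKYACHARIAN, G. and PICARD, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

KUMAR, A. (2013). Bandlimited signal reconstruction from the distribution of unknown sampling locations. arXiv:1303.1285.

MUÑOZ PÉREZ, J. and FERNÁNDEZ PALACÍN, A. (1987). Estimating the quantile function by Bernstein polynomials. *Comput. Statist. Data Anal.* **5** 391–397.

NORDIO, A., CHIASSERINI, C.-F. and VITERBO, E. (2008). Performance of linear field reconstruction techniques with noise and uncertain sensor locations. *IEEE Trans. Signal Process.* **56** 3535–3547.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

SHORACK, G. and WELLNER, J. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

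TENBUSCH, A. (1997). Nonparametric curve estimation with Bernstein estimates. *Metrika* **45** 1–30.

TRIEBEL, H. (1983). *Theory of Function Spaces.* Birkhäuser, Basel.

TROPP, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.
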